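# Reweighted minimum mean cycle-canceling: a strongly polynomial iteration bound without reading the right-hand side

Claude

*Autonomous unpublished manuscript*

**Abstract:** The minimum mean cycle-canceling algorithm selects each cycle from the list of residual variables, without looking at their capacities. It is strongly polynomial on networks, but its known bounds for linear programs grow with a condition number of the matrix. We show that this dependence disappears when the normalization weights are reset at each iteration, using only the matrix, the costs and the past lists of residual variables. After a lexicographic perturbation of the costs, every linear program with $n$ bounded variables is solved in $O(n^7\log^2 n)$ iterations. In standard form with $m$ rows, starting from a vertex, the bound is polynomial in $m$ and logarithmic in $n$.

These bounds count iterations only, and our computation of the weights takes exponential time. We also give two variants whose iteration bounds remain independent of the entries of the matrix and the costs. One runs in expected polynomial time on random right-hand sides. The other runs in polynomial time, with an iteration bound that depends on the encoding length of the right-hand side. Finally, if an adversary may choose the saturated variable, every rule needs $2^{m/2}-1$ iterations on an explicit family.

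**Keywords:** Linear program, cycle cancellation, normalization weights, circuit augmentation, strongly polynomial bound

## Introduction

The algorithms of Edmonds and Karp (1972) and Goldberg and Tarjan (1989) share two properties. Their iteration bounds depend only on the size of the network. They are also *blind*: the choice of a cycle depends on which arcs are residual, and the capacities enter only through the ratio test. In this paper, we show that both properties can be obtained together for every linear program.

Earlier extensions give up one of the two. Gauthier and Desrosiers (2021) carry the minimum mean cycle-canceling algorithm (MMCC) over to linear programs. It remains blind, but their bound, like that of Ekbatani et al. (2022), is at least linear in a condition number that can be exponential. Natura (2026) proves that a strongly polynomial sequence of cancellations always exists, but constructs it from the optimal vertex. To our knowledge, the best bounds for blind rules that involve only the dimensions are the subexponential ones of Kalai (1992) and Matoušek et al. (1996).

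We use the normalization weights allowed by Gauthier and Desrosiers (2021, Section 3.3) and change them between iterations. The algorithm guesses the right-hand side and follows Natura's sequence for that guess. An unexpected outcome of the ratio test gives a linear inequality separating the guess from the truth. Returning to a vertex after each failure confines these inequalities to a finite family whose size is bounded independently of the numerical data. Central guesses then fail only polynomially often. Counting cells of an arrangement comes from linear decision trees (Meyer auf der Heide, 1984), and central guessing from learning with counterexamples (Maass and Turán, 1994).

Section 1 describes the algorithm and Section 2 illustrates what a ratio test reveals. Section 3 proves the upper bounds (Theorems 1–3). Section 4 compares them with earlier ones and shows that an analysis ignoring which variable saturates cannot reach them (Theorem 4). Section 5 concludes.

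## 1 Algorithm

Consider the linear program

$$LP(b):\qquad \min\ c^\top x\quad\text{s.t.}\quad Ax=b,\quad x\ge 0, \tag{1}$$

where $A\in\mathbb Q^{m\times n}$ has rank $m\ge2$, $c\in\mathbb Q^n$ and $b\in\mathbb R^m$. We assume that the optimum is finite and that the process starts from a feasible solution. Then $LP(\beta)$ has a finite optimum for every $\beta$ for which it is feasible.

Upper bounds $x\le u$ are covered by adding slack variables. This gives the form (1) with $m+n$ rows, $2n$ columns and right-hand side $(b,u)$. The positive variables of the enlarged program identify exactly the residual variables of the bounded one, and the two programs have the same cycles and step sizes.

### 1.1 Residual problem

Let $S=\{j: x_j>0\}$ be the support of a feasible solution $x$. The residual problem has a forward variable $y_j$ for every $j$, and a backward variable $y_{n+j}$ for every $j\in S$.

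**Definition 1** *A **circuit** is a nonzero vector $g\in\ker A$ with inclusion-minimal support. It is a **cycle** for $S$ if $g_j\ge0$ for all $j\notin S$, and it is **negative** if $c^\top g<0$. **Canceling** it replaces $x$ by $x+\rho g$, where*

$$\rho=\min\{x_j/(-g_j): g_j<0\}.$$

*The variables attaining this minimum are **saturated**.*

A circuit is determined by its support up to a scalar. We use two standard facts (Gauthier et al., 2014; Ekbatani et al., 2022).

- **Decomposition.** Every nonzero $v\in\ker A$ is a sum of circuits $g$ that are *conformal* to $v$, meaning that $g_jv_j>0$ whenever $g_j\ne0$. Their number is at most the kernel dimension of the columns in the support of $v$. They can be found in polynomial time.
- **Optimality.** A feasible solution is optimal if and only if its support $S$ has no negative cycle. Equivalently, some vector $c-A^\top\pi\ge0$ vanishes on $S$. Optimality is thus a property of $S$ that does not involve $b$.

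In Sections 1–3, we assume that no circuit has zero cost. This can be arranged without knowing $b$. Scale $c$ and the circuits to integer vectors, and let $D$ bound the absolute values of the circuit entries. By Cramer's rule, we can take $\log D$ polynomial in the encoding length of $A$. Add $(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)$ to $c$, with $\varepsilon=1/(D+2)$.

Every circuit then has a nonzero cost, with the original sign if that was nonzero. The optimum remains finite because the perturbation is positive. An optimal solution for the new costs is optimal for the original ones, and no cancellation increases the original objective.

### 1.2 Pricing problem

Given positive weights $w\in\mathbb R^{2n}$, the pricing problem is

$$\begin{aligned}\mu=\min\quad&\sum_{j=1}^n c_j(y_j-y_{n+j})\\ \text{s.t.}\quad&\sum_{j=1}^n a_j(y_j-y_{n+j})=0,\qquad \sum_{j=1}^{2n}w_jy_j=1,\\ &y\ge0,\qquad y_{n+j}=0\quad\forall j\notin S,\end{aligned}\tag{2}$$

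where $a_j$ is column $j$ of $A$. Its extreme points are the normalized cycles and the zero-cost pairs $y_j=y_{n+j}$. An *iteration* solves (2) and cancels the cycle found. Ties are broken by a fixed order on the circuits.

**Definition 2** *A rule is **blind** if its choice at iteration $k$ is a function of $A$, $c$ and the supports $S^0,\dots,S^k$ seen so far.*

A blind rule never sees $b$, $u$, the value of a variable, a step size or an objective value. MMCC with fixed weights is blind.

The next observation lets us describe a blind rule by its cycles. Rosat et al. (2017) use the normalization in a similar way.

**Proposition 1** *Every negative cycle $g$ is the unique optimum of (2) for weights computable in polynomial time from $A$, $c$ and $g$.*

**Proof.** Scale $c$ and the circuits to integers as above. Give weight 1 to the residual variables used by $g$, and weight $M=nD^2\|c\|_1+1$ to all others. The normalized cost of $g$ is at most $-1/(nD)$. Every other cycle uses a variable of weight $M$, by minimality of the support of $g$. Its normalized cost is therefore at least $-D\|c\|_1/M>-1/(nD)$. □

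The same proof applies to the pricing problem of a program with upper bounds.

### 1.3 Solution process

Although the current solution is unknown to the rule, it can be written as a known linear function of $b$.

For a basis $B$, let $X_B(\beta)\in\mathbb R^n$ equal $A_B^{-1}\beta$ on $B$ and zero elsewhere. For a circuit $g$ and an index $j$ with $g_j<0$, define the linear map

$$E_{g,j}(x)=x-\frac{x_j}{g_j}\,g.$$

If $g$ is a cycle at $x\ge0$, the ratio test gives

$$E_{g,j}(x)\ge0\iff j\text{ is saturated}\iff E_{g,j}(x)\text{ is the result of canceling }g. \tag{3}$$

The rule keeps a *record* of linear forms $f$ on $\mathbb R^m$, each with the sign of $f(b)$. Let $K$ be the set of vectors that agree with all recorded signs. This set is convex.

The iterations are grouped into *phases*, and the algorithm stops as soon as the support is optimal. A phase has four steps.

1. **Return to a vertex.** While the columns of the support $S$ are dependent, cancel a negative circuit supported in $S$. Then extend $S$ to a basis $B$ and set $F=X_B$. Record the coordinates of $F$ as positive on $S$ and zero elsewhere.
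2. **Guess.** Select $\beta\in K$.
3. **Plan.** Find an optimal basis $B^\star$ of $LP(\beta)$. Using Proposition 3 below, compute cycles $g^1,\dots,g^p$ whose cancellations take $X_B(\beta)$ to $X_{B^\star}(\beta)$. Let $\hat S^1,\dots,\hat S^p$ be the predicted supports.
4. **Execute.** For $t=1,\dots,p$, cancel $g^t$ in the true program and observe the new support $S$. Pick a saturated index $j$ and replace $F$ by $E_{g^t,j}\circ F$. Record the coordinates of $F$ as positive on $S$ and zero elsewhere. If $S\ne\hat S^t$, end the phase.

Theorems 1–3 differ only in how Step 2 is carried out.

## 2 Illustration

Consider the program

$$\min\ \sum_{j=1}^q j^2x_j\quad\text{s.t.}\quad\sum_{j=1}^q x_j=1,\quad\sum_{j=1}^q jx_j=\theta,\quad x\ge0,$$

with an unknown non-integer $\theta\in(1,q)$. Its negative circuits are indexed by the triples $i<j<k$:

$$g_i=-\frac{k-j}{k-i},\qquad g_j=1,\qquad g_k=-\frac{j-i}{k-i},\qquad c^\top g=-(j-i)(k-j).$$

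At the vertex with support $\{i,k\}$, canceling $g$ saturates $x_i$ if $\theta>j$ and $x_k$ if $\theta<j$. Each ratio test thus answers a linear question about the right-hand side. Starting from $\{1,q\}$ and always taking $j$ in the middle, we reach the optimal support $\{\lfloor\theta\rfloor,\lceil\theta\rceil\}$ by binary search.

The example also shows that a logarithmic dependence on the number of columns is unavoidable.

**Proposition 2** *For $m=2p$ and $n=pq$ with $q\ge3$, there are $A$ and $c$ such that every blind rule needs at least $p\log_3(q-1)$ iterations for some right-hand side and starting vertex.*

**Proof.** Take $p$ independent copies of the example, each started from $\{1,q\}$. A negative circuit lies in one copy and has two negative entries, so an iteration has at most three outcomes. There are $(q-1)^p$ possible optimal supports, and they correspond to distinct leaves of this ternary tree. □

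## 3 Complexity analysis

### 3.1 Length of a phase

Let

$$\ell=2m\big(\lceil 4m\ln(2m)\rceil+1\big)=O(m^2\log m).$$

The following proposition and its method are due to Natura (2026). We include a shortened proof of the form we need.

**Proposition 3** *Let $x^\star$ be the basic solution of a feasible basis $B^\star$ of $LP(\beta)$, and let $N$ be the complement of $B^\star$. Let $x$ be feasible, with at most $m$ positive entries in $N$. Then $x^\star$ can be reached from $x$ by canceling at most $\ell$ cycles, all with $g_N\le0$. For rational data, they can be computed in polynomial time.*

**Proof.** Variables of $N$ that are zero will never change. All kernel vectors below are therefore sums of at most $m$ conformal circuits.

Mark an index $i\in B^\star$ permanently as soon as $x_i=0$. We maintain

$$x_i\le m\,x_i^\star\quad\text{for every marked }i. \tag{4}$$

A *stage* ends when a new index is marked or a positive variable of $N$ reaches zero. There are at most $2m$ stages, and $x=x^\star$ once $x_N=0$.

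Consider a stage that starts at the point $r$. Put $P=\{j\in N:r_j>0\}$ and $\Phi(x)=\sum_{j\in P}x_j/r_j$, so that $\Phi(r)\le m$.

*Contraction.* Decompose $x^\star-x$ and cancel a circuit $g$ of the decomposition with $\Phi(g)\le-\Phi(x)/m$. Since $x+g\ge0$, we have $\rho\ge1$. Since $\Phi$ stays nonnegative, we have $\rho\le m$. Thus $\Phi$ is multiplied by at most $1-1/m$.

A variable increases only if $x_i<x_i^\star$, and then to at most $x_i+m(x_i^\star-x_i)\le mx_i^\star$. Hence (4) is preserved. After $\lceil4m\ln(2m)\rceil$ such cancellations, either the stage has ended or $\Phi(x)\le1/(16m^3)$.

*Last cancellation.* In the second case, let $\theta=\max_{j\in P}x_j/r_j$, attained at $q$. Put $\eta=1/(8m^2)$, so that $m\theta\le\eta/2$, and define

$$v=\theta(x^\star-r)+\eta(x^\star-x).$$

Then $v_N\le0$, $v$ vanishes on $N\setminus P$, and $v_q\le-x_q$. For a marked $i$, (4) bounds both $|x_i^\star-r_i|$ and $|x_i^\star-x_i|$ by $mx_i^\star$. It follows that

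$$v_i\ge0\ \text{ if }x_i\le\tfrac12x_i^\star,\qquad v_i\le0\ \text{ if }x_i\ge\tfrac32x_i^\star,\qquad m|v_i|\le\tfrac14x_i^\star.$$

Take a circuit $g$ in the decomposition of $v$ with $g_q\le-x_q/m$. It is a cycle, because every zero variable is marked or lies in $N\setminus P$. Its step size is at most $m$.

A marked variable therefore changes by at most $x_i^\star/4$. It decreases only from above $x_i^\star/2$, so it is not saturated. It increases only from below $3x_i^\star/2$, so (4) is preserved because $m\ge2$. The saturated variable is thus in $P$ or is an unmarked variable of $B^\star$, and the stage ends.

Each iterate is the image of the starting point under at most $\ell$ maps $E_{g,j}$. All numbers therefore have polynomial length. □

**Proposition 4** *For any choice of guesses $\beta\in K$:*

*(a) every iteration cancels a negative cycle, and $b\in K$ throughout;*

*(b) the first phase has at most $\ell+n$ iterations, or $\ell$ if it starts at a vertex, and every later phase has at most $\ell+2m$;*

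*(c) if a phase ends at a non-optimal solution, its guess no longer belongs to $K$.*

**Proof.** (a) A circuit supported in $S$ is a cycle in both orientations, and one of them is negative. Canceling it shrinks $S$. Step 1 thus ends at the vertex $X_B(b)$, and the signs it records are correct. Since $\beta\in K$, the vector $X_B(\beta)$ is feasible for $LP(\beta)$ and has the same support. Proposition 3 applies to it.

The reduced costs outside $B^\star$ are costs of circuits and are nonnegative, so they are positive. Each planned cycle satisfies $g_N\le0$ and $g_N\ne0$, and is therefore negative. It is a cycle for the true solution as long as the true and predicted supports agree. By (3), $F(b)$ remains the true solution, so all recorded signs are correct.

(b) Step 1 takes at most $|S|$ iterations, and none at a vertex. Step 4 takes at most $\ell$. Throughout Step 4, the support stays within $B\cup B^\star$, which has at most $2m$ elements.

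(c) If all predictions are right, the final support is that of an optimal solution of $LP(\beta)$. It is then optimal for $LP(b)$ as well.

Otherwise, let $t$ be the index of the wrong prediction. In each earlier cancellation, the chosen index $j$ was also saturated in the plan. So before cancellation $t$, the vector $F(\beta)$ is the planned solution.

Suppose that $\beta$ agreed with the signs recorded at cancellation $t$. The updated $F(\beta)$ would be nonnegative with support $S$. By (3), it would be the next planned solution, giving $S=\hat S^t$. This is a contradiction. □

### 3.2 Strongly polynomial number of phases

Step 1 resets $F$ to a basis map. This keeps the recorded forms in a fixed finite family, however many phases have passed.

**Definition 3** *A **test** is a coordinate, indexed in $B\cup B^\star$, of a map*

$$E_{g^t,j_t}\circ\dots\circ E_{g^1,j_1}\circ X_B,\qquad 0\le t\le\ell,$$

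*where $B$ and $B^\star$ are bases and the circuits are supported in $B\cup B^\star$. Let $H$ be the number of tests.*

Every nonzero recorded form is a test.

**Proposition 5** *We have $\ln H=O(m\log n+m\ell)$. Moreover, there is a set $Q\subset\mathbb Q^m$, depending only on $A$ and with $|Q|\le(2H+1)^m$, such that every $b\in\mathbb R^m$ agrees with some point of $Q$ on the signs of all tests.*

**Proof.** There are at most $n^{2m}$ pairs of bases. The map $E_{g,j}$ is determined by $j$ and the support of $g$, which leaves at most $2m\,4^m$ choices for a given pair. Summing over $t$ and over the coordinates gives

$$H\le n^{2m}(2m\,4^m)^{\ell+1}.$$

Let $\nu(h,d)$ be the largest number of sign vectors of $h$ linear forms on a space of dimension $d$. Adding a nonzero form splits a sign class only if that class meets its kernel, and then into at most three parts. Hence $\nu(h,d)\le\nu(h-1,d)+2\nu(h-1,d-1)$, and

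$$\nu(H,m)\le\sum_{i=0}^m2^i\binom Hi\le(2H+1)^m.$$

Each class is defined by rational equations and strict inequalities, so it contains a rational point. Put one such point per class in $Q$. □

We take as our guess a centerpoint (Rado, 1946) of $Q\cap K$. Call a subset of $Q\cap K$ *large* if it has more than $\frac m{m+1}|Q\cap K|$ elements. Any $m+1$ large subsets have a common element. By Helly's theorem, the convex hulls of all large subsets have a common point, which can be taken rational. The **centerpoint rule** selects such a point in Step 2.

**Proposition 6** *The centerpoint rule is well defined and performs at most $1+m(m+1)\ln(2H+1)$ phases.*

**Proof.** The point of $Q$ that represents $b$ agrees with every recorded sign, so $Q\cap K$ is never empty. The guess lies in the convex hull of $Q\cap K$, and hence in $K$.

Suppose that a phase ends at a non-optimal solution, and let $K'$ be the set defined by the record at that time. By Proposition 4(c), the guess is outside the convex set $K'$. Therefore $Q\cap K'$ is not large.

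After $k$ such phases, we have $1\le|Q|\big(1-\frac1{m+1}\big)^k$. This gives $k\le(m+1)\ln|Q|$. □

There are thus $O(m^3(\log n+\ell))$ phases. Propositions 1 and 4 now give the main result.

**Theorem 1** *After the cost perturbation of Section 1.1, there is a deterministic blind choice of weights with which MMCC solves $LP(b)$, for every $b$ and from every vertex, in*

$$O\big(m^5\log m\,\log n+m^7\log^2m\big) \tag{5}$$

*iterations. An arbitrary feasible start adds at most $n$ iterations. A program with $n$ upper-bounded variables is solved in $O(n^7\log^2n)$ iterations, without reading $b$ or $u$.*

For fixed $m$, the bound (5) is $O(\log n)$, which is optimal in view of Proposition 2.

The rule can be computed by enumeration, but $Q$ may be exponentially large. Theorem 1 is therefore not a bound on the running time.

### 3.3 Weights in polynomial time

Only Step 2 is expensive. We can replace it by a cutting-plane method that searches for $b$.

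When the method queries a point that contradicts a recorded sign, we answer with that test, at no cost in iterations. Otherwise the query lies in $K$ and becomes the next guess. By Proposition 4(c), the resulting phase either solves the program or supplies an answer. The number of phases is thus at most one more than the number of queries.

**Theorem 2** *There is a deterministic blind rule with the following property. Fix any $A$ and $c$ as in Section 1. Let the entries of $b$ be independent random variables in $[-1,1]$ with densities at most $\phi$. Whenever $LP(b)$ is feasible, start from any of its vertices. Then the expected number of iterations is at most (5) plus $O(m^4\log m\,\log(2\phi))$. The expected time spent on weights and pricing is polynomial in $\log(2\phi)$ and the encoding length of $(A,c)$.*

**Proof.** Let $\delta$ be the minimum of 1 and the distances from $b$ to the kernels of the nonzero tests. A unit normal vector has an entry of absolute value at least $1/\sqrt m$. Conditioning on the other entries of $b$ and taking a union bound gives, for $0<t\le1$,

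$$\Pr[\delta<t]\le2\sqrt m\,\phi H\,t. \tag{6}$$

In particular, $\delta>0$ almost surely. If a nonzero test is ever recorded as zero, the rule reverts to unit weights.

Let $\mathcal B$ be the ball of radius $\delta$ around $b$. If a query $\beta$ contradicts the recorded sign of $f$, then one of $\pm f$ is nonnegative on $\mathcal B$ and nonpositive at $\beta$. It is therefore a valid cut for $\mathcal B$.

We use the central-cut ellipsoid method (Grötschel et al., 1988, Theorem 3.2.1), started from the ball of radius $m+1$ around the origin. Given $r\in(0,1)$, it runs in polynomial time and makes $O(m^2\log(m/r))$ queries. If all of them are answered by valid cuts, it encloses $\mathcal B$ in an ellipsoid of smaller volume than a ball of radius $r$.

Run it with $r=(2m)^{-2^i}$ for $i=0,1,\dots$. A run with $r\le\delta$ cannot have all its queries answered. The program is thus solved after $O(m^2\log(m/\delta))$ queries in total.

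By (6), we have $\mathbb E\ln(1/\delta)\le1+\ln(2\sqrt m\,\phi H)$. Propositions 4(b) and 5 then give the iteration bound.

Tests have polynomial encoding length. Optimal bases, plans and weights are computed in polynomial time. The total time is therefore polynomial in $\ln(1/\delta)$ and the encoding length of $(A,c)$. By (6), $\ln(1/\delta)$ has an exponential tail beyond $\ln(2\sqrt m\,\phi H)$, so the expected time is polynomial. □

The dependence on $\phi$ is logarithmic, so exponentially small noise in $b$ is enough for a polynomial bound. The next variant covers structured right-hand sides, including degenerate ones.

**Theorem 3** *There is a deterministic blind rule that solves $LP(b)$ from any vertex in polynomial time, for every rational $b$. Its number of iterations is bounded by a polynomial in $m$ and the encoding length of $b$, independently of $n$, $A$ and $c$.*

**Proof.** Suppose first that a bound $L$ on the encoding length of $b$ is known. A contradicted test has different signs at $b$ and at the query $\beta$. It thus provides a vector $a$ with $a^\top(b-\beta)>0$.

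If $\beta$ has encoding length $s$, then $b-\beta$ is a positive multiple of an integer vector of norm $2^{O(L+s)}$. The rounding of Frank and Tardos (1987) replaces $a$, in polynomial time, by a vector whose products with all such integer vectors have the same signs. Its encoding length is polynomial in $m$, $L$ and $s$.

Until the program is solved, we therefore have a strong separation oracle for the polyhedron $\{b\}$, with answers whose length does not depend on $A$. By Grötschel et al. (1988, Theorem 6.4.1), such an oracle allows $b$ to be found with a number of queries and other operations polynomial in $m$ and $L$. A phase with guess $b$ solves the program, by Proposition 4(a) and (c).

If $L$ is unknown, try $L=1,2,4,\dots$, and stop each attempt at its polynomial bound. □

## 4 Comparisons and limits

Let $\kappa$ be the largest ratio between the absolute values of two nonzero entries of a circuit. The parameter $\Delta$ of Gauthier and Desrosiers (2021) is at most $\lceil(m+1)\kappa\rceil$. Table 1 lists iteration bounds from a vertex.

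**Table 1:** Iteration bounds for cycle-canceling rules.

| Rule | Blind | Iterations | Selection time |
|---|---|---|---|
| Unit weights (Gauthier and Desrosiers, 2021; Ekbatani et al., 2022) | yes | $O(n^2m\kappa\log(n+\kappa))$ | polynomial |
| Dadush et al. (2024) | no | $\mathrm{poly}(n)\log(n+\kappa)$ | polynomial |
| Dadush et al. (2026) | no | $\mathrm{poly}(n)\times$ straight line complexity | polynomial |
| Natura (2026) | no | $O(m^2\log m)$ | solves the program first |
| Theorem 1 | yes | $\mathrm{poly}(m)\log n$ | exponential |
| Theorem 2, random $b$ | yes | $\mathrm{poly}(m)\log(2n\phi)$, expected | expected polynomial |
| Theorem 3 | yes | $\mathrm{poly}(m,\text{length of }b)$ | polynomial |

A recent preprint (arXiv:2612.15390) states a strongly polynomial algorithm for linear programming. It could supply the optimal vertex required by Natura's construction, but only by reading $b$. We do not use it.

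Our analysis relies on the fact that a single right-hand side explains all the ratio tests. The usual proof that $\mu$ converges geometrically does not. We now show that this difference is essential.

**Definition 4** *In a **relaxed run**, the rule selects a cycle $g$ for the current support $S$ with $c^\top g\le0$. An adversary then selects any $j$ with $g_j<0$, and the next support is $(S\cup\operatorname{supp}g)\setminus\{j\}$.*

Each transition of a relaxed run occurs for some right-hand side, but different transitions may need different ones. Propositions 2–4 of Gauthier and Desrosiers (2021) hold for relaxed runs, since their proofs only track which residual variables appear and disappear. With unit weights, $|\mu|$ is therefore halved every $O(n\Delta)$ iterations against any adversary.

**Theorem 4** *For every $d\ge2$, there are integer data $A$ and $c\ge0$ with $m=2d$, $n=4d$, entries of absolute value at most $2^d$, and $\kappa\le2^{d+5}$, with the following property. For every rule, some relaxed run from the full support needs at least $2^d-1$ iterations to reach an optimal support.*

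**Proof.** *The instance.* For $y\in\mathbb R^d$ and $\tau\in\mathbb R$, put $y_0=0$ and let $\sigma(y,\tau)\in\mathbb R^{2d}$ consist of the $d$ pairs

$$y_i-y_{i-1},\qquad(2^i-1)\tau-y_i-y_{i-1},\qquad i=1,\dots,d.$$

Write $\sigma(y)=\sigma(y,1)$. The set $C=\{y:\sigma(y)\ge0\}$ is a cube of the type introduced by Klee and Minty (1972), with a scaling like that of Kitahara and Mizuno (2011).

On $C$, we have $0\le y_i\le2^i-1$, so the two entries of a pair never vanish together. A vertex is obtained by making one entry of each pair zero.

The vertices can be ordered $p^0,\dots,p^{2^d-1}$ so that $p^t_d=t$ and consecutive vertices differ in the choice made for one pair. To see this, follow the order for dimension $d-1$ with $y_d=y_{d-1}$, and then its reverse with $y_d=2^d-1-y_{d-1}$. Put

$$V_t=\operatorname{supp}\sigma(p^t),\qquad U_t=V_t\cup V_{t+1}.$$

Then $|V_t|=d$ and $|U_t|=d+1$. The only vertex supports contained in $U_t$ are $V_t$ and $V_{t+1}$.

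Define $A$ and $c$, with two blocks of $2d$ columns, by

$$c-A^\top\pi=\big(\sigma(y,\tau),\,\sigma(y',\tau)\big),\qquad\pi=(y,y'),\qquad\tau=1-y_d-y'_d.$$

If this vector is nonnegative, the first pair gives $\tau\ge0$. The case $\tau=0$ would force $y=y'=0$ and hence $\tau=1$, so $\tau>0$. The dual feasible points are therefore exactly the points $\pi=(p,q)/(1+p_d+q_d)$ with $p,q\in C$.

Split the complement of a support $S$ into $Z^1$ and $Z^2$, one part per block. Call a subset of a block *full* if it contains $\operatorname{supp}\sigma(p)$ for some $p\in C$, or equivalently for some vertex. By the optimality condition, $S$ is optimal if and only if $Z^1$ and $Z^2$ are both full.

For $g=(g^1,g^2)\in\ker A$ with cost $\gamma=c^\top g$, the identity $g^\top(c-A^\top\pi)=\gamma$ gives

$$g^1\cdot\sigma(p)+g^2\cdot\sigma(q)=\gamma\,(1+p_d+q_d)\qquad\forall p,q\in C. \tag{7}$$

*The adversary.* It maintains indices $t_1,t_2$ such that $Z^1\subseteq U_{t_1}$ and $Z^2\subseteq U_{t_2}$, and such that $Z^1,Z^2$ are not both full. Initially both sets are empty and $t_1=t_2=0$.

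Given a cycle $g$, let $R^i$ be the part of $Z^i$ on which $g$ vanishes. The next zero set consists of $R^1$, $R^2$ and the adversary's index $j$.

Suppose first that $\gamma<0$ and that one of these sets, say $R^1$, is full. By (7), $g^1\cdot\sigma(p^t)$ is strictly decreasing in $t$. Hence $g^1$ cannot vanish on all of $U_{t_1}$, and $R^1=V_s$ for some $s\in\{t_1,t_1+1\}$.

We then have $g^1\cdot\sigma(p^{s+1})<0$, so the only index $j$ of $V_{s+1}\setminus V_s$ satisfies $g_j<0$. The adversary selects it and sets $t_1=s$. The set $R^2$ is not full, since otherwise the left side of (7) would vanish for some $p,q$. The invariant is preserved.

In all other cases, consider the set $V$ formed by $V_{t_1}$ in the first block and $V_{t_2}$ in the second. The $2d$ columns outside $V$ are independent, because setting their reduced costs to zero determines $\pi$ uniquely. So $g$ does not vanish on $V$. By (7) and $\gamma\le0$, some $j\in V$ has $g_j<0$, and the adversary selects it.

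- If $\gamma<0$, neither $R^1$ nor $R^2$ is full, and only one of them grows.
- If $\gamma=0$, suppose that both new sets were full, with witnesses $p$ and $q$. By (7), the entry of $(\sigma(p),\sigma(q))$ at $j$ is zero. The old sets were then already both full, a contradiction.

Each index $t_i$ grows by at most one per iteration. The strategy is therefore available for $2^d-2$ iterations, after which the support is still not optimal.

*The bound on $\kappa$.* The pairs $(g,c^\top g)$ with $g\in\ker A$ are the solutions $(g,\gamma)$ of the identity

$$g^1\cdot\sigma(y,\tau)+g^2\cdot\sigma(y',\tau)=\gamma(\tau+y_d+y'_d)$$

in the indeterminates $y,y',\tau$. The coefficients of $y$ and $y'$ give a system with at most two nonzero entries per column, each equal to $\pm1$. The circuits of such a system can be scaled to have entries in $\{0,\pm1,\pm2\}$ (Zaslavsky, 1982; Ekbatani et al., 2022). The coefficient of $\tau$ adds one equation, with an integer normal $a$ satisfying $\|a\|_1<2^{d+2}$.

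A circuit of $A$ gives a circuit of the whole system. On its support, the first system has a kernel of dimension at most two. It is therefore proportional either to a circuit $h$ of the first system, or to $(a^\top h')h-(a^\top h)h'$ for two such circuits. In both cases the entries are integers of absolute value at most $2^{d+5}$. □

On these instances, all nonzero values of $|\mu|$ under unit weights lie between $2^{-O(d)}$ and $2^{O(d)}$. Unit weights therefore finish every relaxed run in $O(d^3\,2^d)$ iterations. They are optimal there among all rules, up to a factor polynomial in $d$. In particular, no analysis that is valid for relaxed runs can replace the dependence on $\Delta$ by one on $\log\Delta$.

## 5 Conclusion

The two properties of the network algorithm, blind pricing and an iteration bound that depends only on the dimensions, can be obtained together for all linear programs. The price is that the weights depend on the history of the run. Progress is measured by the right-hand sides that remain consistent with that history, and Theorem 4 shows that some use of this consistency is necessary.

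We have not obtained the worst-case bound of Theorem 1 with weights computed in polynomial time. Theorems 2 and 3 give polynomial time with polynomial iteration bounds for random right-hand sides and for those of small encoding length. The general case remains open, as does the question of whether the current support alone, without the history, can suffice.
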